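# The weakest rearrangement invariant exact penalty for elliptic state constraints under a sign condition

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how far the maximum norm can be weakened in the exact penalization of the constraint $|y|\le\delta$, imposed in the whole domain, for distributed control of a semilinear elliptic equation in dimension $n\ge2$. We assume that the control bounds satisfy a strict sign condition and that the cost is Lipschitz in $L^q$. We admit every penalty that is a monotone function of the distribution of the violation $w$. Such a penalty is exact for all these problems if and only if it dominates a positive multiple of $\inf\{t>0:|\{w>t\}|\le m_q(t)\}$. Here $m_q(t)=t^{\min\{q,n/2\}}$, with an explicit logarithmic factor when $2q=n$. Hence the maximum norm can be improved precisely when $2q\le n$. For $q=1$ and $n\ge3$ the weakest penalty is the Ky Fan distance in measure. If $n=3$ and only tracking problems with $C^\infty$ targets are considered, at most a logarithm can be gained over this distance. An example shows that the sign condition cannot be dropped.

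**Keywords:** optimal control, semilinear elliptic equations, pointwise state constraints, exact penalization, error bounds, convergence in measure.

## 1. Introduction

The subject of this paper is the exact penalization of a state constraint $|y_u|\le\delta$ in elliptic control problems with bounded controls. Let $w_u=(|y_u|-\delta)^+$ be the violation. Casas (2009) proved, for $n=2,3$, that the term $\rho\|w_u\|_\infty$ is exact at every control satisfying the first and second order optimality conditions. Exactness of this term is equivalent to calmness; see Clarke (1976) and Burke (1991). We ask whether a smaller term can be used, and which is the smallest.

The earlier answers known to us concern norms and their powers. For convex control problems of evolution type, Dolgopolik (2020) showed that the $L^p$ norm is exact when the multiplier belongs to $L^{p'}$. In general the multiplier is only a measure, although for regular elliptic problems it lies in $H^{-1}(\Omega)$; see Casas, Mateos and Vexler (2014). Fractional powers are classical in finite dimensions (Warga, 1992). Interpolation, of the kind used by Hintermüller, Schiela and Wollner (2014), derives from Casas's theorem the exactness of $\|w_u\|_p^\theta$ for $\theta$ up to $2p/(2p+n)$. These powers, however, dominate the maximum norm on admissible states, so they do not weaken it.

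We consider all penalties that depend monotonically on the distribution function of the violation. For $1\le q<\infty$ set

$$
m_q(t)=\begin{cases}
t^q & \text{if } 2q<n,\\
t^q\log^{q-1}(e+1/t) & \text{if } 2q=n\ge3,\\
t\log(e+1/t) & \text{if } 2q=n=2,\\
t^{n/2} & \text{if } 2q>n,
\end{cases}
\qquad
D_q(w)=\inf\{t>0:|\{w>t\}|\le m_q(t)\}. \tag{1.1}
$$

Take the class of problems in which the constraint is imposed in all of $\bar\Omega$, the control bounds satisfy the sign condition (S) below, and the cost is Lipschitz in $L^q(\Omega)$. Our main result, Theorem 2, states that a penalty $P$ is exact throughout this class if and only if $P\ge cD_q$ for some $c>0$.

The hypotheses of Casas (2009) on the cost correspond to $q=2$ and $n\le3$. In that case $D_q$ is equivalent to the maximum norm on admissible states, so his penalty cannot be improved. The usual tracking functionals allow $q=1$, and then it can. For $n\ge3$, $D_1(w)$ is the distance from $w$ to zero in the metric of Fan (1944) for convergence in measure. It never exceeds the height of the violation or the volume of its support. Optimality always refers to a class of problems: the counterexample to a given penalty depends on that penalty.

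Section 2 contains the assumptions. In Section 3 we bound the $L^q$ distance to the feasible set by $D_q(w_u)$, which gives exactness without second order conditions. Section 4 proves the matching lower bound. The multipliers used there are carried by many small balls, in the critical number known for $q=1$ from Cioranescu and Murat (1982). Section 5 gives two lower bounds with smooth data.

## 2. The control problem and its penalties

Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a bounded Lipschitz domain with boundary $\Gamma$. Let $Ay=-\sum_{i,j}\partial_{x_j}(a_{ij}\partial_{x_i}y)$ be uniformly elliptic, with $a_{ij}\in L^\infty(\Omega)$ not necessarily symmetric. We write $\|\cdot\|_p$ for the $L^p$ norm and $q'$ for the conjugate exponent of $q$. The state $y_u\in H^1_0(\Omega)\cap C(\bar\Omega)$ solves

$$Ay+a_0(x,y)=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\Gamma. \tag{2.1}$$

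**(A1)** $a_0$ is a Carathéodory function, nondecreasing and of class $C^2$ in $y$, with $a_0(\cdot,0)\in L^\infty(\Omega)$. Its first two derivatives in $y$ are bounded on $\Omega\times I$ for every bounded interval $I$.

**(A2)** $\delta>0$, and $\alpha,\beta\in L^\infty(\Omega)$ satisfy $\alpha\le\beta$.

We put $\mathcal U=\{u\in L^\infty(\Omega):\alpha\le u\le\beta\}$ and $\mathcal U_\delta=\{u\in\mathcal U:|y_u|\le\delta\text{ in }\bar\Omega\}$, and we study

$$(\mathrm P_\delta)\qquad \min\{J(u):u\in\mathcal U_\delta\}.$$

**(S)** There is $\sigma>0$ such that $\alpha+\sigma\le a_0(\cdot,\delta)$ and $a_0(\cdot,-\delta)\le\beta-\sigma$ a.e. in $\Omega$.

**(L$_q$)** $J:\mathcal U\to\mathbb R$ is Lipschitz for the norm of $L^q(\Omega)$.

We denote by $\mathcal C_q$ the class of problems on $\Omega$ satisfying these four assumptions.

Condition (S) holds, for instance, if $a_0(\cdot,0)=0$ and $\alpha<0<\beta$ are constants. A functional $\int_\Omega L(x,y_u,u)\,dx$ satisfies (L$_q$) if, for bounded $(y,u)$, the derivative $\partial_uL$ is dominated in $L^{q'}(\Omega)$ and $\partial_yL$ in $L^p(\Omega)$ for some $p>n/2$. Indeed, $\int\psi|y_u-y_{u'}|\le C\|\psi\|_p\|u-u'\|_1$ by duality.

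**Definition 1** *A penalty is a map $P$ from the nonnegative functions of $L^\infty(\Omega)$ to $[0,\infty)$ such that $P(0)=0$ and*

$$P(w)\le P(w')\quad\text{whenever }\ |\{w>s\}|\le|\{w'>s\}|\ \text{ for all } s\ge0.$$

*It is exact at a local solution $\bar u$ of $(\mathrm P_\delta)$ if $\bar u$ is a local minimizer of $J(u)+\rho P(w_u)$ on $\mathcal U$ for some $\rho>0$.*

"Local" refers to the $L^q$ topology, which on $\mathcal U$ is the same for all $q<\infty$. If $\bar u$ is a local minimizer of the penalized functional in the $L^\infty$ topology, we call $P$ *weakly exact* at $\bar u$. Exactness implies weak exactness.

Each $D_q$ is a penalty. It satisfies $D_q(w)\le\|w\|_\infty$, and it is bounded because $m_q$ increases to infinity. For any penalty we write $P[t,V]=P(t1_E)$, where $|E|=V$. Then

$$
P(w)\le P[t,V]\ \text{ if } w\le t \text{ and } |\{w>0\}|\le V;\qquad
P(w)\ge P[t,V]\ \text{ if } |\{w>t\}|\ge V. \tag{2.2}
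$$

We use the standard estimates for weak solutions in Gilbarg and Trudinger (1983), Theorems 8.1, 8.16–8.18, 8.20 and 8.29. By these estimates the states $y_u$, $u\in\mathcal U$, are uniformly bounded and equicontinuous. We fix $\Lambda>0$ bounding $\partial_ya_0$ on an interval that contains $\pm\delta$ and all their values. We also fix $d_0>0$ such that

$$|y_u(x)|\ge\delta/2\ \Longrightarrow\ \operatorname{dist}(x,\Gamma)\ge d_0\qquad\forall u\in\mathcal U.$$

Inverses of elliptic operators are taken with zero Dirichlet data.

## 3. An error bound for the feasible set

In this section the constants $c,C>0$ are independent of $u\in\mathcal U$.

**Theorem 1** *Assume (A1), (A2) and (S), and let $1\le q<\infty$. There is $C_q$ such that for every $u\in\mathcal U$ some $\tilde u\in\mathcal U_\delta$ satisfies*

$$\|u-\tilde u\|_q\le C_qD_q(w_u).$$

We need three lemmas. The first treats uniformly small violations by a bounded penalization in the manner of Lewy and Stampacchia (1969).

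**Lemma 1** *Under (A1), (A2) and (S), for every $u\in\mathcal U$ there is $\tilde u\in\mathcal U_\delta$ with $\|u-\tilde u\|_\infty\le C\|w_u\|_\infty$.*

*Proof.* Let $0<\eta<\min\{\delta/2,\sigma/\Lambda\}$ and $\theta(s)=\min\{1,(s-\delta+2\eta)^+/\eta\}$. The monotone equation

$$A\hat y+a_0(x,\hat y)=\hat u:=u-(u-\alpha)\theta(\hat y)+(\beta-u)\theta(-\hat y)$$

has a solution in $H_0^1(\Omega)\cap C(\bar\Omega)$, and $\hat u\in\mathcal U$. On $\{\hat y>\delta-\eta\}$ we have $\hat u=\alpha\le a_0(x,\hat y)$. Testing with $(\hat y-\delta+\eta)^+$, and arguing symmetrically, we get $|\hat y|\le\delta-\eta$. If $\|w_u\|_\infty\ge\eta/2$, we take $\tilde u=\hat u$.

Otherwise, write $y=y_u$. On $\{y-\hat y>4\eta\}$ we have $\theta(\hat y)=0$, hence $u\le\hat u$. Testing with $(y-\hat y-4\eta)^+$, and using symmetry again, we obtain $|y-\hat y|\le4\eta$.

For $\tau\in[0,1]$ let $u_\tau=(1-\tau)u+\tau\hat u$. By (A1), the function $(1-\tau)y+\tau\hat y$ solves (2.1) with right hand side $u_\tau$, up to a residual bounded by $C\tau\eta^2$. Therefore

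$$|y_{u_\tau}|\le\delta+\|w_u\|_\infty-\tau\eta+C'\tau\eta^2,$$

with $C'$ independent of $\eta$. We fix $\eta\le1/(2C')$ and take $\tilde u=u_\tau$ with $\tau=2\|w_u\|_\infty/\eta$. ∎

**Lemma 2** *Under (A1) and (A2) there are $K,V_0>0$ with the following property. Let $u\in\mathcal U$, $t\ge0$, $v=(\pm y_u-\delta-t)^+$ and $E=\{v>0\}$. If $|E|\le V\le V_0$ and $r=KV^{1/n}$, then*

$$v(x)\le C|E\cap B_r(x)|^{2/n}\le CV^{2/n}\qquad\forall x\in E. \tag{3.1}$$

*Proof.* We take the plus sign. Test (2.1) with $\phi\min\{v/\varepsilon,1\}$, where $0\le\phi\in C_c^\infty(\Omega)$, and let $\varepsilon\to0$. This gives Kato's inequality

$$Av\le(u-a_0(x,y_u))1_E. \tag{3.2}$$

The right hand side is bounded. For $B_{2s}(x)\subset\Omega$, the local maximum principle thus yields

$$\sup_{B_s(x)}v\le C_1\Big(s^{-n/2}|E\cap B_{2s}(x)|^{1/2}\sup_{B_{2s}(x)}v+s^2\Big). \tag{3.3}$$

Choose $K^{n/2}=8C_1$, and $V_0$ so small that $2r<d_0$. Applying (3.3) with $s=r$ at a maximum point gives $\|v\|_\infty\le2C_1r^2$.

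Now let $x\in E$, $V_x=|E\cap B_r(x)|>0$ and $s_j=2^{-j}r$. We claim that

$$\sup_{B_{s_j}(x)}v\le2C_1s_j^2\quad\text{as long as } s_j\ge KV_x^{1/n}.$$

This holds for $j=0$. If it holds for $j-1$, then (3.3) bounds the supremum by $\frac18\cdot8C_1s_j^2+C_1s_j^2$. The last admissible $j$ has $s_j<2KV_x^{1/n}$, which proves (3.1). ∎

Take $t=2D_q(w_u)$ and $V=m_q(t)$ in this lemma. Since $w_u$ is uniformly bounded, only small $t$ matters, and we obtain, without using (S),

$$D_q(w_u)\le\|w_u\|_\infty\le CD_q(w_u)\qquad\forall u\in\mathcal U,\quad\text{if }2q>n. \tag{3.4}$$

The third lemma is the classical lower bound for the Green function. We include a proof that covers nonsymmetric operators in the plane. Set $A_\Lambda=A+\Lambda$, and let $\Phi(s)=s^{2-n}$ if $n\ge3$ and $\Phi(s)=\log(e+1/s)$ if $n=2$.

**Lemma 3** *There is $s_*>0$ such that, for $\operatorname{dist}(x,\Gamma)\ge d_0$, $0<s\le s_*$ and $0\le F\in L^\infty(\Omega)$,*

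$$(A_\Lambda^{-1}F)(x)\ge c\,\Phi(s)\int_{B_s(x)}F.$$

*Proof.* Let $e_s=1_{B_s(x)}/|B_s|$ and $I=\int_{B_s(x)}F$. The weak Harnack inequality states that $\inf_{B_s(x)}h\ge c\int e_{2s}h$ for nonnegative supersolutions $h$ of $A_\Lambda$ or $A_\Lambda^*$ in $B_{4s}(x)$. Using it twice, we get for $\varepsilon<s$

$$
\int e_\varepsilon A_\Lambda^{-1}F=\int F\,(A_\Lambda^*)^{-1}e_\varepsilon
\ge cI\int e_{2s}(A_\Lambda^*)^{-1}e_\varepsilon
=cI\int e_\varepsilon A_\Lambda^{-1}e_{2s}
\ge c^2I\int e_{2s}A_\Lambda^{-1}e_{2s}.
$$

By coercivity and boundedness of $A_\Lambda$, the last integral is at least $c\|e_{2s}\|_{H^{-1}}^2$. The test function $(\min\{\Phi(2s),\Phi(|\cdot-x|)\}-\Phi(d_0))^+$ shows that $\|e_{2s}\|^2_{H^{-1}}\ge c\Phi(s)$. Let $\varepsilon\to0$. ∎

*Proof of Theorem 1.* If $2q>n$, we combine Lemma 1 with (3.4). Let $2q\le n$, $y=y_u$ and $t=2D_q(w_u)$. If $t=0$, then $u$ is feasible. Since $\mathcal U$ is bounded and $\mathcal U_\delta\ne\emptyset$, we may assume that $0<t\le t_0$, with $t_0$ small and independent of $u$. Put

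$$v_\pm=(\pm y-\delta-t)^+,\qquad V=m_q(t),\qquad r=KV^{1/n}.$$

Then $|\{v_\pm>0\}|\le V$, and $\|v_\pm\|_\infty\le Cr^2$ by Lemma 2. We will construct functions $0\le F_+\le u-\alpha$ and $0\le F_-\le\beta-u$ such that

$$F_\pm=0\ \text{ outside }\{\pm y>\delta/2\},\qquad\|F_\pm\|_q\le Ct,\qquad A_\Lambda^{-1}F_\pm\ge v_\pm. \tag{3.5}$$

By symmetry it suffices to construct $F_+$. Write $v=v_+$ and $E=\{v>0\}$.

*Step 1. The case $2q<n$.* Take $F_+=(u-\alpha)1_E$, so that $\|F_+\|_q\le CV^{1/q}=Ct$. For small $t_0$, (3.2) and (S) give

$$A_\Lambda v\le(u-\alpha-\sigma+\Lambda v)1_E\le F_+.$$

The maximum principle yields (3.5).

*Step 2. The control can be lowered at all scales above $r$.* We claim that there are $K_1\ge1$ and $s^*>0$ such that

$$\int_{B_s(x)}(u-\alpha)\ge cs^n\qquad\forall x\in E,\quad K_1r\le s\le s^*. \tag{3.6}$$

By equicontinuity and (S), we can choose $s^*<d_0$ so that $a_0(\cdot,y)\ge\alpha+\sigma/2$ in $B_{s^*}(x)$. The function $h=\max y-y$ is nonnegative, $h(x)\le\|v\|_\infty\le Cr^2$, and $Ah\ge\sigma/2-(u-\alpha)$ in that ball.

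Let $h_1,h_2\in H_0^1(B_s(x))$ solve $Ah_1=1_{B_{s/2}(x)}$ and $Ah_2=u-\alpha$. By comparison, $h\ge\frac\sigma2h_1-h_2$. Coercivity and scaling give $\int_{B_{s/2}(x)}h_1\ge cs^{n+2}$, so $h_1(x)\ge cs^2$ by the weak Harnack inequality. The scaled $L^\infty$ estimate gives $h_2\le Cs\|u-\alpha\|_{L^n(B_s(x))}$. As $u-\alpha$ is bounded,

$$cs^2\le Cr^2+Cs\Big(\int_{B_s(x)}(u-\alpha)\Big)^{1/n}.$$

This proves (3.6) for large $K_1$.

*Step 3. The case $2q=n$.* Let $R=2K_1r$ if $n=2$, and $R=\sqrt r$ if $n\ge3$. With $K_2$ to be fixed, define

$$k(x)=\frac{1_{\{|x|<R\}}}{|\log r|\,(|x|+r)^2},\qquad f=K_2\,(1_E*k^q)^{1/q},\qquad F_+=(u-\alpha)f.$$

We have $\int k^q\le C/|\log r|$ if $n=2$, and $\int k^q\le C|\log r|^{1-q}$ if $n\ge3$. Since $|\log r|$ is comparable to $\log(e+1/t)$, (1.1) gives $\|f\|_q\le CK_2t$.

Fix $x\in E$ and consider the radii $s_j=2^jK_1r$, $j\ge0$, that do not exceed $R/2$. There is one such radius if $n=2$, and there are at least $c|\log r|$ if $n\ge3$. In both cases

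$$\sum_js_j^{n-2}\Phi(s_j)\ge c|\log r|.$$

If $x'\in B_{s_j}(x)$ and $x''\in B_r(x)$, then $|x'-x''|<2s_j\le R$. By (3.1) and $1/q=2/n$,

$$f(x')\ge\frac{K_2|E\cap B_r(x)|^{1/q}}{9s_j^2|\log r|}\ge\frac{cK_2v(x)}{s_j^2|\log r|}.$$

The sum $\sum_js_j^{-2}1_{B_{s_j}(x)}$ is pointwise at most $4/3$ times its largest term. Hence

$$f\ge\frac{cK_2v(x)}{|\log r|}\sum_js_j^{-2}1_{B_{s_j}(x)}.$$

We multiply by $u-\alpha$ and apply Lemma 3 and (3.6) to each term:

$$(A_\Lambda^{-1}F_+)(x)\ge\frac{cK_2v(x)}{|\log r|}\sum_js_j^{n-2}\Phi(s_j)\ge c'K_2v(x).$$

Fix $K_2=1/c'$. Finally, $f\le K_2V^{1/q}\sup k\le C/|\log r|$, and $f$ vanishes at distance $R$ or more from $E$. After decreasing $t_0$, we have $f\le1$ and (3.5).

*Step 4. Conclusion.* The control $u_1=u-F_++F_-$ belongs to $\mathcal U$, and $\|u-u_1\|_q\le Ct$. We have

$$y_{u_1}=y-z_++z_-,\qquad z_\pm=(A+a)^{-1}F_\pm,$$

where $0\le a(x)\le\Lambda$ is a difference quotient of $a_0$. By comparison and (3.5), $v_\pm\le z_\pm\le A^{-1}F_\pm$.

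Suppose that $y(x)\ge\delta/2$. By equicontinuity, $F_-$ vanishes in a ball of fixed radius around $x$. Harnack's inequality and duality give

$$z_-(x)\le C\|A^{-1}F_-\|_1\le C\|F_-\|_1\le Ct.$$

Therefore $y_{u_1}(x)\le y(x)-v_+(x)+Ct\le\delta+Ct$.

If $y(x)<\delta/2$, we use $\|z_-\|_\infty\le C\|F_-\|_n\le Ct^{1/n}\le\delta/2$ and get $y_{u_1}(x)\le\delta$.

The lower bound is symmetric, so $\|w_{u_1}\|_\infty\le Ct$. Lemma 1, applied to $u_1$, finishes the proof. ∎

The passage from an error bound to exactness is standard; see Dolgopolik (2016).

**Corollary 1** *For every problem in $\mathcal C_q$ there is $\rho_0$ such that, for $\rho\ge\rho_0$, every local (global) solution is a local (global) minimizer of $J(u)+\rho D_q(w_u)$ on $\mathcal U$.*

*Proof.* Let $\bar u$ be a solution and $u\in\mathcal U$. Take $\tilde u$ from Theorem 1, and replace it by $\bar u$ if $\bar u$ is closer to $u$. Then $\|\tilde u-\bar u\|_q\le2\|u-\bar u\|_q$. For $u$ near $\bar u$, or for every $u$ in the global case,

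$$J(\bar u)\le J(\tilde u)\le J(u)+\operatorname{Lip}(J)\,C_qD_q(w_u).\qquad∎$$

## 4. Optimality of the penalty

Fix $y_0\in C_c^\infty(\Omega)$ with $0\le y_0\le1$ and $y_0=1$ on a ball $O_0$. Put $b=\|\Delta y_0\|_\infty+2$ and consider

$$
(\mathrm M)\ \begin{cases}
\min J(u)=\dfrac12\|y_u-y_d\|_2^2+\dfrac12\|u\|_2^2-\displaystyle\int_\Omega gu\,dx,\\[2mm]
-\Delta y_u=u,\quad y_u|_\Gamma=0,\quad |u|\le b,\quad |y_u|\le1.
\end{cases}
$$

If $y_d\in L^\infty(\Omega)$ and $g\in L^{q'}(\Omega)$, this problem belongs to $\mathcal C_q$. It is strongly convex, and $u=0$ is a Slater point.

**Theorem 2** *Let $n\ge2$ and $1\le q<\infty$. For a penalty $P$ the following statements are equivalent.*

1. *$P$ is exact at every local solution of every problem in $\mathcal C_q$.*
2. *$P$ is weakly exact at the solution of $(\mathrm M)$ for $y_d=0$ and every $g\in L^{q'}(\Omega)$; if $q=1$, only $g\in C(\bar\Omega)$ is required.*
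3. *$\liminf_{t\to0}P[t,m_q(t)]/t>0$.*
4. *There is $c>0$ such that $P\ge cD_q$.*

The counterexamples here and in Theorem 3 are sums of local pieces. Let $\nu$ and $\kappa$ be positive functions of $t\in(0,1)$ such that $\nu(t)\to0$ and $t/\kappa(t)\to0$ as $t\to0$.

**Definition 2** *A $(\nu,\kappa)$-family in a ball $O$ consists of a function $\chi\in C_c^\infty(O)$ with $0\le\chi\le1$, a number $\gamma\in(0,1]$ and, for all small $t>0$, a function $0\le S_t\in H^2(\mathbb R^n)\cap C_c(O)$ and a measure $\mu_t\ge0$, such that:*

*(F1) $\|S_t\|_\infty+\|\Delta S_t\|_\infty+\|\mu_t\|\le C_O$, with $C_O$ independent of $t$;*

*(F2) $S_t=0$ and $\chi=1$ on $\operatorname{supp}\mu_t$, and $\|\mu_t\|\ge\gamma\kappa(t)$;*

*(F3) $|\{S_t<\gamma t\chi\}|\le\nu(t)$.*

Suppose that such a family is given in each of a sequence of disjoint balls $O_k\subset O_0$, $k\ge1$. Let $\varepsilon_k>0$ satisfy

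$$\varepsilon_k(1+C_{O_k}+\|\Delta\chi_k\|_\infty)\le2^{-k}. \tag{4.1}$$

For parameters $t_k$, define

$$\bar y=y_0-\sum_k\varepsilon_kS_{k,t_k},\qquad\bar u=-\Delta\bar y,\qquad\bar\mu=\sum_k\varepsilon_k\mu_{k,t_k}.$$

Then $\bar y\in H^2(\Omega)\cap C_c(\Omega)$, $0\le\bar y\le1$, $|\bar u|\le b-1$, and $\bar y=1$ on $\operatorname{supp}\bar\mu$.

**Lemma 4** *Assume that $\liminf_{t\to0}P[t,\nu(t)]/(t\kappa(t))=0$. For any $\varepsilon_k$ satisfying (4.1), the $t_k$ can be chosen with the following property. If $y_d$ and $g$ satisfy*

$$\int_\Omega\big[(\bar y-y_d)z-(\bar u-g)\Delta z\big]dx=-\int z\,d\bar\mu\quad\text{for all }z\in H_0^1(\Omega)\text{ with }\Delta z\in L^\infty(\Omega), \tag{4.2}$$

*then $\bar u$ solves $(\mathrm M)$ and $P$ is not weakly exact at $\bar u$.*

*Proof.* For $u\in\mathcal U$ and $z=y_u-\bar y$, (4.2) gives

$$J(u)-J(\bar u)=-\int z\,d\bar\mu+\tfrac12\|z\|_2^2+\tfrac12\|\Delta z\|_2^2. \tag{4.3}$$

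If $u$ is feasible, then $z\le0$ on $\operatorname{supp}\bar\mu$. Hence $\bar u$ is the solution.

Let $u_k=\bar u-\varepsilon_k\gamma_kt_k\Delta\chi_k$. Then $u_k\in\mathcal U$, $\|u_k-\bar u\|_\infty\le2^{-k}$, and

$$w_{u_k}=\varepsilon_k(\gamma_kt_k\chi_k-S_{k,t_k})^+.$$

By (F3) and (2.2), $P(w_{u_k})\le P[t_k,\nu(t_k)]$. By (F2) and (4.3),

$$J(\bar u)-J(u_k)\ge\varepsilon_k^2\gamma_k^2t_k\Big(\kappa(t_k)-\frac{t_k}2\big(\|\chi_k\|_2^2+\|\Delta\chi_k\|_2^2\big)\Big).$$

By hypothesis we can choose $t_k$ so that the right hand side exceeds $kP[t_k,\nu(t_k)]$. Then $J(u_k)+\rho P(w_{u_k})<J(\bar u)$ for all $k\ge\rho$. ∎

**Lemma 5** *Every ball $O\subset O_0$ carries an $(m_q,1)$-family such that $S_t$ is smooth, $\mu_t$ has a bounded density, and $\varphi_t=(-\Delta)^{-1}\mu_t$ is bounded in $L^{q'}(\Omega)$ uniformly in $t$.*

*Proof.* Take a closed cube $Q\subset O$ of side $\ell$, a cut-off function $\chi$ equal to one on $Q$, and $\gamma=1$. Let $r=\sqrt t$, and let $N$ be the largest $n$-th power of an integer not exceeding $m_q(t)/r^n$. This quotient is at least one, so

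$$2^{-n}m_q(t)\le Nr^n\le m_q(t).$$

Divide $Q$ into $N$ congruent cubes $Q_i$ with centers $x_i$ and side $h$. Then $h/r\ge\ell\,m_q(t)^{-1/n}>1$ for small $t$.

Take $\psi\in C_c^\infty(B_{1/2}(0))$ with $0\le\psi\le1$ and $\psi=1$ on $\bar B_{1/4}(0)$. Put

$$S_t(x)=t\Big(\chi(x)-\sum_{i=1}^N\psi\Big(\frac{x-x_i}r\Big)\Big),$$

and let $\mu_t$ be the uniform probability measure on $\bigcup_iB_{r/4}(x_i)$. Since $t/r^2=1$, (F1) holds. Property (F2) is clear. The set in (F3) lies in $\bigcup_iB_{r/2}(x_i)$, whose measure is at most $Nr^n\le m_q(t)$.

Comparison with the fundamental solution gives

$$0\le\varphi_t(x)\le\frac CN\sum_i\Phi(|x-x_i|+r).$$

If $|x-x_i|\ge\sqrt n\,h$, the $i$-th term is at most $C$ times the mean of $\Phi(|x-\cdot|)$ over $Q_i$. These indices contribute at most $C\ell^{-n}\int_Q\Phi(|x-x'|)\,dx'\le C$. For each $x$, the number of remaining indices is bounded in terms of $n$. Therefore

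$$\|\varphi_t\|_{q'}\le C+CN^{-1/q}\|\Phi(|\cdot|+r)\|_{L^{q'}(B_{\operatorname{diam}\Omega}(0))}.$$

In the four cases of (1.1), the last norm is bounded by a constant times

$$r^{2-n/q},\qquad|\log r|^{1-1/q},\qquad|\log r|,\qquad1,$$

respectively. Each of these is at most $C(m_q(t)/r^n)^{1/q}\le CN^{1/q}$. ∎

*Proof of Theorem 2.* The implication 1⇒2 is immediate, and 4⇒1 follows from Corollary 1.

To prove 3⇒4, let $P[t,m_q(t)]\ge ct$ for $t\le t_0$. If $D_q(w)>0$, put $t=\min\{t_0,D_q(w)/2\}$. Then $|\{w>t\}|>m_q(t)$, and (2.2) gives $P(w)\ge ct$. Since $D_q$ is bounded, $t\ge c'D_q(w)$.

Finally, suppose that 3 fails. Take the families of Lemma 5 in the balls $O_k$. Choose $\varepsilon_k$ satisfying (4.1) and $\varepsilon_k\sup_t\|\varphi_{k,t}\|_{q'}\le2^{-k}$, and then take $t_k$ from Lemma 4. The function

$$g=\bar u+(-\Delta)^{-1}\bar y+\sum_k\varepsilon_k\varphi_{k,t_k}$$

belongs to $L^{q'}(\Omega)$ and satisfies (4.2) with $y_d=0$. If $q=1$, the series for $\bar u$ and $g$ converge uniformly and have continuous terms, so $g\in C(\bar\Omega)$. By Lemma 4, statement 2 fails. ∎

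**Remark 1** If $2q>n$, Theorem 2 and (3.4) show that a penalty which is exact throughout $\mathcal C_q$ dominates a multiple of $\|w_u\|_\infty$. For $q=2$ and $n\le3$, the problems constructed above satisfy the standing assumptions and the first and second order conditions of Casas (2009, Theorem 4). Thus no weaker penalty is exact under his hypotheses.

If $2q\le n$, then $D_q$ is strictly weaker than the maximum norm. A parabolic cap of height $s$ has support of measure $O(s^{n/2})$, so $D_q\le m_q^{-1}(Cs^{n/2})=o(s)$ for it.

Statement 3 is easily checked for a given penalty. For powers of norms, $P[t,V]=(tV^{1/p})^\theta$, and we obtain the following.

**Corollary 2** *Let $1\le p<\infty$ and $\theta>0$. The penalty $\|w\|_p^\theta$ is exact throughout $\mathcal C_q$ if and only if*

$$\theta\le\frac p{p+\min\{q,n/2\}}.$$

For $q=1$ the threshold is $p/(p+1)$ in every dimension $n\ge2$. For $n=3$ and $p=2$ it equals $2/3$, whereas interpolation gives $4/7$.

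## 5. Problems with smooth data

The function $g$ in Theorem 2 need not be smooth. We now show that in dimension three the Ky Fan distance $D_1$ remains optimal, up to a logarithm, for the plain tracking problem.

**Theorem 3** *Let $n=3$. If a penalty $P$ is weakly exact at the solution of $(\mathrm M)$ for $g=0$ and every $y_d\in C_c^\infty(\Omega)$, then there is $c>0$ such that*

$$P(w)\ge\frac{c\,D_1(w)}{\log(e+1/D_1(w))}\qquad\forall w\ne0.$$

*In particular, $\|w\|_p^\theta$ is exact for all these problems if and only if $\theta\le p/(p+1)$.*

*Proof.* Let $\nu(t)=t$ and $\kappa(t)=1/\log(e+1/t)$. In an arbitrary ball $O$ we construct a $(\nu,\kappa)$-family such that

$$f_t:=(\Delta^2+1)S_t-\mu_t\in C_c^\infty(O)\ \text{ is bounded in every }C^j,\text{ uniformly in }t. \tag{5.1}$$

*Step 1. An obstacle problem near a circle.* Let $d$ be the distance to a circle of radius $3R$, chosen so that the solid torus $T=\{d\le R\}$ lies in $O$. The function $d^2$ is smooth near $T$. Take $\chi\in C_c^\infty(\{d<R\})$ with $0\le\chi\le1$ and $\chi=1$ on $\{d\le R/2\}$.

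Equip $H=H^2(\mathbb R^3)$ with the norm $\|z\|_H^2=\|\Delta z\|_2^2+\|z\|_2^2$. For small $\tau>0$, let $z$ be the element of least norm subject to

$$\zeta:=d^2-\tau+z\ge0\quad\text{on }T.$$

Then $(\Delta^2+1)z=\mu$, where $\mu\ge0$ is a measure supported in $T\cap\{\zeta=0\}$. By uniqueness, $z$ and $\mu$ are invariant under rotations about the axis of $T$.

Let $\chi_1\in C_c^\infty(\mathbb R^3)$ equal one on $T$. Since $\tau\chi_1$ is admissible, $\|z\|_H\le C\tau$ and $\|\mu\|=(z,\chi_1)_H\le C\tau$. Conversely, $\tau\le\|z\|_\infty\le C\|z\|_H$ and $\|z\|_H^2=\int z\,d\mu\le\tau\|\mu\|$. Thus

$$c\tau\le\|\mu\|\le C\tau. \tag{5.2}$$

On $\operatorname{supp}\mu$ we have $d^2=\tau-z\le C\tau$. Hence $\operatorname{supp}\mu\subset\{d\le R/4\}$ for small $\tau$.

We have $z=\Psi*\mu$, where

$$\Psi(x)=\frac{e^{-|x|/\sqrt2}\sin(|x|/\sqrt2)}{4\pi|x|}$$

is the fundamental solution of $\Delta^2+1$. On bounded sets, $|D^2\Psi|\le C/|x|$ and $\Delta\Psi=-1/(4\pi|x|)+O(1)$. In particular, all derivatives of $z$ are bounded on $T\cap\{d\ge R/3\}$, uniformly in $\tau$.

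*Step 2. A bound for $\Delta\zeta$.* We use the potential theoretic argument known from the biharmonic obstacle problem; see Caffarelli and Friedman (1979). Let

$$U(x)=\int\frac{d\mu(x')}{4\pi|x-x'|}.$$

Then $|\Delta\zeta+U|\le C_0$ in $T$, with $C_0$ independent of $\tau$. If $U(x_0)>C_0$ at some $x_0\in\operatorname{supp}\mu$, lower semicontinuity gives $\Delta\zeta<0$ near $x_0$. This is impossible at an interior minimum of $\zeta$.

For arbitrary $x$, let $x_0$ be a nearest point of $\operatorname{supp}\mu$. Then $|x_0-x'|\le2|x-x'|$ for $x'\in\operatorname{supp}\mu$, so $U(x)\le2U(x_0)\le2C_0$. Therefore $|\Delta\zeta|\le3C_0$ in $T$.

*Step 3. The sublevel sets of $\zeta$.* Let $\Sigma$ be a meridian disc of $T$, and let $\mathcal R_\vartheta$, $|\vartheta|\le\pi$, be the rotations about the axis. For $x,x'\in\Sigma$,

$$|x-\mathcal R_\vartheta x'|^2\ge|x-x'|^2+c\vartheta^2.$$

Hence the mean $\bar\Psi(x,x')$ of $\Psi(x-\mathcal R_\vartheta x')$ over $\vartheta$ satisfies $|D_x^2\bar\Psi|\le C\log(e+1/|x-x'|)$.

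Let $x_1,x_2\in\Sigma$ have distance $\lambda>0$ and midpoint $x_0$. Integrating along the segment, we bound the second difference of $\bar\Psi(\cdot,x')$ at these points by $C\lambda^2\log(e+1/\lambda)$. This holds uniformly for $x'$ off the segment, and by continuity for all $x'\in\Sigma$. The invariance of $\mu$ and (5.2) give

$$|z(x_1)+z(x_2)-2z(x_0)|\le C_2\tau\lambda^2\log(e+1/\lambda).$$

The second difference of $d^2$ equals $\lambda^2/2$, and $\zeta(x_0)\ge0$. Choose $\tau=\kappa(t)/(4C_2)$. Then

$$\zeta(x_1)+\zeta(x_2)\ge\lambda^2/4\quad\text{whenever }\lambda\ge t.$$

So $\Sigma\cap\{\zeta<\gamma t\}$ has diameter at most $\max\{t,\sqrt{8\gamma t}\}$. For a small fixed $\gamma$ and all small $t$,

$$|T\cap\{\zeta<\gamma t\}|\le C(t^2+\gamma t)\le t.$$

Set $S_t=\chi\zeta$ and $\mu_t=\mu$. Steps 1–3 give (F1)–(F3), after decreasing $\gamma$ if necessary. We have $f_t=(\Delta^2+1)(d^2-\tau)$ on $\{d<R/2\}$, and $S_t$ is uniformly smooth on $\{d>R/3\}$. This proves (5.1).

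*Step 4. Conclusion.* Suppose that $\liminf_{t\to0}P[t,t]/(t\kappa(t))=0$. Use these families in the balls $O_k$. Choose $\varepsilon_k$ satisfying (4.1) and $\varepsilon_k\sup_t\|f_{k,t}\|_{C^k}\le2^{-k}$, and take $t_k$ from Lemma 4. Then

$$y_d=(\Delta^2+1)y_0-\sum_k\varepsilon_kf_{k,t_k}\in C_c^\infty(\Omega),\qquad(\Delta^2+1)\bar y=y_d-\bar\mu.$$

All terms of the last equation have compact support in $\Omega$, so it can be tested with functions in $H^2_{loc}(\Omega)$. This gives (4.2) with $g=0$, and Lemma 4 contradicts the hypothesis.

Hence $P[t,t]\ge ct\kappa(t)$ for small $t$. The lower bound for $P$ follows as in the implication 3⇒4 of Theorem 2. For $P=\|\cdot\|_p^\theta$ it forces $\theta\le p/(p+1)$, and Corollary 2 gives the converse. ∎

We do not know whether the logarithm in Theorem 3 can be removed.

Our last result shows that (S) cannot be omitted from Corollary 1. Without it, a single problem with constant data forces the maximum norm, although its cost satisfies (L$_1$).

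**Theorem 4** *Let $\Omega$ be the unit ball of $\mathbb R^n$, $n\ge2$, $A=-\Delta$ and $a_0=0$. Let $0<\alpha<2n\delta<\beta$ be constants, and let $J(u)=\frac12\|y_u-y_d\|_2^2+\frac12\|u\|_2^2$ with a sufficiently large constant $y_d$. If a penalty $P$ is weakly exact at the solution of $(\mathrm P_\delta)$, then there is $c>0$ such that $P(w_u)\ge c\|w_u\|_\infty$ for all $u\in\mathcal U$.*

*Proof.* The control $\alpha$ is strictly feasible, and $y_\beta=\beta(1-|x|^2)/(2n)$. Every feasible $u$ satisfies $y_u\le y_\beta$ and $y_\beta(0)-y_u(0)\ge\beta/(2n)-\delta>0$. By equicontinuity, $\int_\Omega(y_\beta-y_u)\ge c$. Hence $J(u)-J(\beta)\ge cy_d-C$, with constants independent of $y_d$. For large $y_d$, the solution $\bar u$ thus satisfies $J(\bar u)>J(\beta)$.

By uniqueness, $\bar u$ and its state $\bar y$ are radial. Since $-\Delta\bar y\ge\alpha$, we have $\bar y(x)\le\delta-\alpha|x|^2/(2n)$. For $u_\tau=\bar u+\tau(\beta-\bar u)$ with $0<\tau<1$, this bound and convexity give

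$$w_{u_\tau}\le\frac{(\tau\beta-\alpha|x|^2)^+}{2n},\qquad J(u_\tau)\le J(\bar u)-\tau\big(J(\bar u)-J(\beta)\big).$$

Take $\tau=c_1t$, with $c_1$ so small that $w_{u_\tau}\le t$ and $|\{w_{u_\tau}>0\}|\le t^{n/2}$. Weak exactness and (2.2) yield $P[t,t^{n/2}]\ge ct$ for small $t$. The implication 3⇒4 of Theorem 2 and (3.4), both with $q=n$, complete the proof. ∎
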